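# The worth of a contaminated sample in error-free observations: circular deconvolution with unknown error distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample measured with a small error is known to give the error-free rate for density estimation. We ask when it can replace an error-free sample for every statistical purpose, and how many error-free observations it is worth otherwise. The data are $n$ contaminated observations and $m$ noise observations on the circle. The target density is bounded away from zero and has Sobolev smoothness $s>1$. Locally at every error distribution, we find the order of the largest $k$ for which the data can be turned into $k$ error-free observations, up to a small distance in total variation. For a fixed ordinary smooth error of order $\beta$ and $m\ge n$, this order is $n^{s/(s+\beta)}$. We then give a necessary and sufficient condition for recovering all $n$ observations. For errors $\sigma Z$ with $\mathrm{Var}(Z)=1$ and $\sigma\to0$, it reads $m\gg n\sigma^2$ and $\sigma\ll n^{-\max\{1/(2s),\,5/(8s+4)\}}$. An explicit algorithm succeeds whenever the condition holds.

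**Keywords:** deconvolution; unknown error; error magnitude; Le Cam deficiency; ridge-based approach

## 1. Introduction

In a deconvolution problem, independent variables $X_1,\dots,X_n$ with density $f$ are seen only through
$$W_i=X_i+U_i,\qquad 1\le i\le n, \tag{1}$$
where the errors $U_i$ are independent, identically distributed and independent of the $X_i$. When the error law is unknown, a separate sample $U_1',\dots,U_m'$ is drawn from it.

Rates for estimating $f$ go back to Carroll and Hall (1988) and Fan (1991). The effect of the noise sample was studied by Neumann (1997), Johannes (2009) and Comte and Lacour (2011), and for circular data by Efromovich (1997) and Johannes and Schwarz (2013). Other tasks have needed their own theory, for example quantiles (Dattner et al. 2016) and confidence bands (Kato and Sasaki 2018).

Fan (1992) and Delaigle (2008) let the error level $\sigma$ decrease with $n$, and Wang and Ye (2012) did so for an unknown error law. For a density of smoothness $s$ and $m\ge n$, the ridge-based estimator of Wang and Ye attains the error-free rate of mean integrated squared error (MISE) when $\sigma=O(n^{-1/(2s+1)})$. They concluded that deconvolution with a small error is no harder than ordinary density estimation. For bandwidth selection they resorted to simulation extrapolation, because they had no error-free sample to resample.

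Both points raise one question: can the data be converted into a sample that has the law of an error-free one? If so, every bandwidth selector, test and confidence band for error-free data can be run on the output and keeps its asymptotic distribution. This is a question about deficiency in the sense of Le Cam (1986).

We answer it on the circle, for densities bounded away from zero with smoothness $s>1$, and with no assumption on the error law. We find the order of the number of error-free observations that can be produced, and the exact condition under which this number is $n$. The resulting thresholds for $\sigma$ differ from the MISE threshold. For instance, with normal errors of level $\sigma=n^{-1/(2s+1)}$ and $m\ge n$, the sample is worth only about $n^{2s/(2s+1)}(\log n)^s$ error-free observations.

The closest earlier results compare error-free samples of different sizes (Low and Zhou 2007; Axelrod et al. 2024), or an error-free sample with white noise (Nussbaum 1996; Brown et al. 2004). Wager (2015) studied the efficiency of deconvolution in a local model. We know of no earlier sharp comparison of contaminated and error-free samples over a smoothness class, even for a known error law.

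Section 2 states the main results and Section 3 gives the algorithm. Section 4 works out the effects of error magnitude. Section 5 contains the proofs.

## 2. The effective sample size and its asymptotic properties

All variables take values in $\mathbb R/\mathbb Z$. Write $\theta_j=\int e^{2\pi ijx}f(x)\,dx$. Fix $s>1$, $0<a<1$ and $B>0$, and weights with $\gamma_1=1$ and $\gamma_j\ge j^{2s}$. The target density belongs to
$$\mathcal F=\Big\{f:\ f\ge a,\ \int f=1,\ \sum_{j\ne0}\gamma_{|j|}|\theta_j|^2\le B^2\Big\}.$$
The Sobolev case is $\gamma_j=j^{2s}$. Every $f\in\mathcal F$ is bounded by a constant $A=A(B,s)$.

For an error law $\mu$, put
$$\varphi_j=\int e^{2\pi iju}\,d\mu(u),\qquad v_j=1-|\varphi_j|^2,\qquad v=v_1,\qquad w_j=\min\{1,j^2v\}.$$
The number $v$ measures the error magnitude. If $U=\sigma Z$ modulo 1, with $\mathrm{Var}(Z)=1$ and $\sigma\to0$, then $v\sim4\pi^2\sigma^2$. The empirical coefficients of the noise sample are denoted by $\hat\varphi_j$.

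Let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. To obtain an answer for each $\mu$, we let the true error law range over
$$\mathcal P(\mu)=\{\nu:\ H^2(\mu,\nu)\le 1/(4m),\ v(\nu)\le 2v(\mu)\}.$$
These laws are not much larger in magnitude than $\mu$, and the noise sample cannot reliably tell them from $\mu$. Define
$$\delta(k)=\inf_M\ \sup_{f\in\mathcal F,\ \nu\in\mathcal P(\mu)}\mathrm{TV}\Big(M\big[(f*\nu)^{\otimes n}\otimes\nu^{\otimes m}\big],\ f^{\otimes k}\Big), \tag{2}$$
where $M$ ranges over Markov kernels and TV is the total variation distance. A procedure with loss in $[0,1]$, based on $k$ error-free observations, can be imitated from the actual data at an extra risk arbitrarily close to $\delta(k)$.

All limits are taken as $n\to\infty$. The integers $m,k\ge1$ and the law $\mu$ may depend on $n$ in any way. With the convention $1/0=\infty$, define the *effective sample size*
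$$N=\min_{j\ge1}\ \min\Big\{\gamma_j+n|\varphi_j|^2,\ \ \gamma_j\Big(1+\frac{m|\varphi_j|^2}{w_j}\Big)\Big\}. \tag{3}$$

**Theorem 2.1.** *For every sequence of error laws,*

i. *if $k/N\to0$, then $\delta(k)\to0$;*

ii. *if $k/N\to\infty$, then $\liminf\delta(k)\ge1/2$.*

*When $k\to\infty$, the kernel in (i) can be chosen to depend only on $n,m,k,a,B,s$, and not on $\mu$ or the weights.*

The error law may be discrete, and its coefficients may vanish or oscillate. The construction uses the ridge filter of Wang and Ye (2012), a relative of that of Hall and Meister (2007), with a new choice of ridge:
$$T_j=\frac{\overline{\hat\varphi_j}}{\max\{|\hat\varphi_j|^2,\rho\}},\qquad \rho=\max\Big\{\frac{2Ak}{an},\frac1{20m}\Big\}. \tag{4}$$
This choice keeps the amplified noise below the sampling noise of $k$ error-free observations in every direction. The amplified noise can then serve as part of that sampling noise, and only the bias limits $k$. For this reason $N$ can be much larger than the reciprocal of the minimax MISE.

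Theorem 2.1 does not distinguish $k=n$ from $k=n/2$. For the finer question, put
$$J=\lceil n^{1/(2s+1)}\rceil,\qquad \Lambda(z)=\sup_{j\ge J}\ \sqrt n\,j^{-s}(v_j-z)_+,\quad z\ge0 .$$

**Theorem 2.2.** *Let $\gamma_j=j^{2s}$. The following hold for every sequence of error laws.*

i. *$\delta(n)\to0$ if and only if*
$$nv/m\to0\qquad\text{and}\qquad\Lambda(0)\to0. \tag{5}$$

ii. *Let $k=(1-\varepsilon)n$ with $0\le\varepsilon\to0$. If $\delta(k)\to0$, then $nv/m\to0$ and $\Lambda(8\varepsilon)\to0$. Conversely, if $nv/m\to0$ and $\Lambda(z)\to0$ for some $0\le z=o(\varepsilon)$, then $\delta(k)\to0$.*

The sufficiency statements also apply to real-valued data if $X$ lies in $[0,1)$ and the periodic extension of its density is in $\mathcal F$, since the data can be reduced modulo 1. The necessity statements concern circular data only. We do not treat densities that approach zero.

## 3. A replacement method for small errors

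Under (5), it is enough to centre the data and replace a small random fraction of them. The method below uses $a$ and $s$, and nothing about the error law beyond the noise sample.

**Algorithm 1.** *Removal of a small error with unknown distribution.*

1. Choose $\hat c$ to minimize $\max_{1\le j\le J}|1-\hat\varphi_je^{-2\pi ijc}|$, and put $\hat\chi_j=\hat\varphi_je^{-2\pi ij\hat c}$. Subtract $\hat c$ from each $W_i$. If $|\hat\chi_j|<1/2$ for some $|j|\le J$, stop. Otherwise split the sample into two halves.
2. For $|j|\le J$, let $\hat\theta_j$ be the empirical Fourier coefficient of the first half, divided by $\hat\chi_j$.
3. Put $\hat b(x)=\sum_{|j|\le J}\hat\theta_j(1-\hat\chi_j)e^{-2\pi ijx}$ and $\eta=\|\hat b\|_\infty/a$. Let $\hat p$ be the $L^2$ projection of $\sum_{|j|\le J}\hat\theta_j\hat\chi_je^{-2\pi ijx}$ onto the densities bounded below by $a$. If $0<\eta\le1$, replace each observation of the second half, independently with probability $\eta$, by a draw from the density $\hat p+\hat b/\eta$.
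4. Redefine $\hat\theta_j$ as the empirical Fourier coefficient of the treated second half, with no division. Repeat step 3, now treating the first half.

Step 4 uses the treated half so that the two halves of the output are nearly independent. This device comes from Nussbaum (1996).

**Theorem 3.1.** *Let $\gamma_j=j^{2s}$ and assume (5). The joint law of the output of Algorithm 1 and the noise sample is within $o(1)$ of $f^{\otimes n}\otimes\nu^{\otimes m}$ in total variation, uniformly in $f\in\mathcal F$ and $\nu\in\mathcal P(\mu)$.*

The reverse conversion is simple. Adding resampled errors to an error-free sample gives observations with density $f*\hat\nu$, where $\hat\nu$ is the empirical noise law, and $n\mathbb E\|f*\hat\nu-f*\nu\|_2^2\le2B^2nv/m$. Hence (5) is also necessary and sufficient for the experiments $(W,U')$ and $(X,U')$ to be asymptotically equivalent.

## 4. Examples

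We take $\gamma_j=j^{2s}$. For $U=\sigma Z$ modulo 1, with $Z$ fixed, $\varphi_j=\varphi_Z(2\pi\sigma j)$.

### 4.1. Ordinary smooth and normal errors

Let $\mathrm{Var}(Z)=1$ and $0<\sigma\le1$. If $|\varphi_Z(t)|\asymp(1+|t|)^{-\beta}$ with $\beta>0$, minimizing (3) separately over $j\le1/\sigma$ and $j>1/\sigma$ gives
$$N\asymp\min\big\{n,\ (n\sigma^{-2\beta})^{s/(s+\beta)},\ m\sigma^{-2},\ m^{s/\beta}\sigma^{-2s}\big\}.$$
For fixed $\sigma$ and $m\ge n$, this is $n^{s/(s+\beta)}$. By comparison, the usual Hellinger bound justifies drawing from a rate-optimal density estimate only for $k\ll n^{2s/(2s+2\beta+1)}$. For normal $Z$, the same calculation gives
$$N\asymp\min\big\{n,\ m\sigma^{-2},\ \sigma^{-2s}\log^s(2+\min\{n\sigma^{2s},m\})\big\}.$$

### 4.2. Small errors

Let $Z$ be any variable with variance one, and let $\sigma\to0$. Then $v_j\lesssim\min\{1,\sigma^2j^2\}$, with a matching lower bound when $\sigma j$ is below a small constant. If $\sigma J$ stays away from zero, inequality (6) below shows that $\Lambda(0)\to\infty$. If $\sigma J\to0$, then $\Lambda(0)\asymp\sqrt n\,\sigma^s$ for $s\le2$, and $\Lambda(0)\asymp\sigma^2J^{5/2}$ for $s\ge2$. Therefore
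$$\delta(n)\to0\iff m\gg n\sigma^2\ \text{ and }\ \sigma\ll n^{-\max\{1/(2s),\,5/(8s+4)\}}.$$

For $s>2$ and $\sigma^2J^2\le z\to0$, the supremum defining $\Lambda(z)$ is reached at $j\asymp\sqrt z/\sigma$, so $\Lambda(z)\asymp\sqrt n\,\sigma^sz^{1-s/2}$. For $s>2$, $m\ge n$ and $\sigma\to0$, we obtain three regimes.

| Error level | Error-free observations that can be produced |
|---|---|
| $\sigma\ll n^{-5/(8s+4)}$ | all $n$ |
| $n^{-5/(8s+4)}\ll\sigma\ll n^{-1/(2s)}$ | $(1-\varepsilon)n$, exactly when $\varepsilon\gg(n\sigma^{2s})^{1/(s-2)}$ |
| $\sigma\gg n^{-1/(2s)}$, $Z$ ordinary smooth | of order $n\,(n\sigma^{2s})^{-\beta/(s+\beta)}$ |

Other errors have other thresholds. For Cauchy errors of scale $\sigma\to0$, condition (5) reads $m\gg n\sigma$ and $\sigma\ll n^{-3/(4s+2)}$. If the error is uniform with probability $\alpha$ and zero otherwise, it reads $m\gg n\alpha$ and $\alpha\ll n^{-1/(4s+2)}$.

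## 5. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$, and $\|\cdot\|$ is the $L^2$ norm or the operator norm. Upper bounds are proved along an arbitrary sequence of pairs $(f,\nu)$, which gives uniformity. We use $\mathrm{TV}\le H\le\sqrt{2\,\mathrm{TV}}$ and the subadditivity of $H^2$ over products. For $f\in\mathcal F$ and any density $g$ we have $H(f,g)\le\|f-g\|/\sqrt a$, and $H(f,g)\asymp\|f-g\|$ if also $g\in\mathcal F$.

We rely on one external result.

**Theorem** (Nussbaum 1996, Theorem 1.1). *Let $g$ range over a set of densities on $[0,1]$ that are uniformly bounded away from zero and lie in a Hölder ball of exponent greater than $1/2$. A sample of size $n$ from $g$ is asymptotically equivalent to the observation $2\sqrt g+n^{-1/2}\xi$, where $\xi$ is standard Gaussian white noise. That is, there are Markov kernels in both directions whose total variation errors tend to zero uniformly in $g$.*

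Since $s>1$, the theorem applies to the Sobolev class, which contains $\mathcal F$. Note that $f*\nu\in\mathcal F$ whenever $f\in\mathcal F$.

For any law with coefficients $\chi_j$, put $v_j=1-|\chi_j|^2$ and $e_j=|1-\chi_j|$. Both are even in $j$, and
$$\sqrt{v_{j+l}}\le\sqrt{v_j}+\sqrt{v_l},\qquad e_{j+l}\le e_j+e_l+\sqrt{v_jv_l}. \tag{6}$$
The first inequality follows from $v_j=\frac12\mathbb E|e^{2\pi ij(U-U')}-1|^2$, where $U,U'$ are independent with the given law. The second follows from the covariance bound $|\chi_{j+l}-\chi_j\chi_l|\le\sqrt{v_jv_l}$. In particular $v_j\le w_j$.

**Lemma 5.1.** *Write $\varphi_j'$ for the coefficients of $\nu$.*

(a) *If $\nu\in\mathcal P(\mu)$, then $|\varphi_j'-\varphi_j|\le5H(\mu,\nu)\sqrt{w_j}\le3\sqrt{w_j/m}$.*

(b) *Let $0<t\le1/2$, and suppose that $j=1$ or $v_j\ge1/2$. There is $\nu\in\mathcal P(\mu)$ with $H^2(\mu,\nu)\le t^2/m$ and $|\varphi_j'-\varphi_j|\ge t\sqrt{w_j/m}/24$.*

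*Proof.* (a) Put $\Delta=\varphi_j'-\varphi_j=\int(e^{2\pi iju}-\varphi_j)\,d(\nu-\mu)$. The Cauchy–Schwarz inequality gives
$$|\Delta|\le H(\mu,\nu)\big\{\sqrt{v_j}+\sqrt{v_j(\nu)}+|\Delta|\big\}.$$
Now use $H\le1/2$ and $v_j(\nu)\le2w_j$.

(b) In both cases $v_j\ge w_j/2$. Suppose first that $mv_j\ge t^2$. Let $g$ be the real or the imaginary part of $e^{2\pi iju}-\varphi_j$, whichever has the larger variance under $\mu$. Put $d\nu=(1+\alpha g)\,d\mu$ with $\alpha=t/(8\sqrt{mv_j})$. Since $|\alpha g|\le1/4$, the formula for $v$ as an expectation over $(U,U')$ gives $v(\nu)\le(5/4)^2v$. Also $H^2\le\alpha^2v_j$ and $|\Delta|\ge\alpha v_j/2$, as required.

If $mv_j<t^2$, then $j=1$ and $|\varphi_1|^2\ge3/4$. Choose $y$ with $|e^{2\pi iy}-1|^2=mv/t^2$. Obtain $\nu$ by independently shifting the error by $y$ with probability $\alpha=t^2/(2m)$. Then $H^2\le2\alpha$, $v(\nu)\le v+\alpha mv/t^2=3v/2$, and $|\Delta|=|\varphi_1|\,t\sqrt{v/m}/2$. ∎

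For the next lemma, suppose that given the noise sample, the contaminated observations are independent with a density $p\in\mathcal F$. Split them into parts of sizes $n_0$ and $n_1$. Let $T$ be a Fourier multiplier computed from the noise sample, with $T_{-j}=\overline{T_j}$. For an integer $1\le r\le n_0$, let $\tilde p_r$ be the empirical Fourier series of the first part, cut off at $\ell=\lceil r^{2/(4s+1)}\rceil$. Write $[g]$ for $g$ truncated to $[a,A]$, and put $q=(8s-2)/(4s+1)>1$.

**Lemma 5.2.** (a) *We have $\|[\tilde p_r]-p\|_4^4=O_P(r^{-q})$. If $\|T\|^2\le Cn_0/r$ and $\|Tp-f\|^2=O_P(1/r)$, then also $\|[T\tilde p_r]-f\|_4^4=O_P(r^{-q})$.*

(b) *Let $k,n_1\to\infty$. Let $p_0,f_0$ be functions with values in $[a,A]$, computed from the first part and the noise sample. Let $G$ be the operator $f_0^{-1/2}Tp_0^{1/2}$. If $\mathbb P(\|G\|^2\le n_1/k)\to1$ and*
$$k\|Tp-f\|^2+k\|f_0-f\|_4^4+n_1\|p_0-p\|_4^4\to0\quad\text{in probability}, \tag{7}$$
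*then $\delta(k)\to0$.*

*Proof.* (a) Let $S$ be the projection onto frequencies $|j|\le\ell$, and write
$$T\tilde p_r-f=T(\tilde p_r-Sp)+S(Tp-f)-(f-Sf).$$
Given the noise sample, the first term at $x$ is a centred average of $n_0$ variables $V(x-W_i)$, where $\|V\|^2\le3\ell\|T\|^2$ and $\|V\|_\infty\le3\ell\|T\|$. Since $p\le A$, its fourth moment is at most
$$C\|T\|^4(\ell^2n_0^{-2}+\ell^3n_0^{-3})\le C\ell^2/r^2.$$
For the other terms use $\|g\|_4^4\le\|g\|_\infty^2\|g\|^2$. This gives $3\ell\|Tp-f\|^4$ for the second and $C\ell^{1-4s}$ for the third. All three bounds are $O_P(r^{-q})$, and truncation does not increase the error. The first assertion is the case $T=I$, with $p$ in place of $f$.

(b) Condition on the first part and the noise sample, and assume $\|G\|^2\le n_1/k$. Nussbaum's kernel turns the second part into $Y=2\sqrt p+n_1^{-1/2}\xi$, up to $o(1)$ in total variation. As in the comparison of linear normal experiments (Hansen and Torgersen 1974), generate an independent centred Gaussian process $\zeta$ with covariance $k^{-1}I-n_1^{-1}GG^*\ge0$. Put
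$$Y'=\sqrt{f_0}+G(Y-\sqrt{p_0})+\zeta .$$
This process is Gaussian with covariance $k^{-1}I$. Since $2\sqrt p-\sqrt{p_0}=\{p-(\sqrt p-\sqrt{p_0})^2\}/\sqrt{p_0}$, its mean is $2\sqrt f+R$, where
$$R=\frac{Tp-f}{\sqrt{f_0}}+\frac{(\sqrt f-\sqrt{f_0})^2}{\sqrt{f_0}}-G\,\frac{(\sqrt p-\sqrt{p_0})^2}{\sqrt{p_0}} .$$
By (7), $k\|R\|^2\to0$ in probability. The conditional law of $Y'$ is within $\min\{1,\sqrt k\|R\|\}$ of the law of $2\sqrt f+k^{-1/2}\xi$. Apply Nussbaum's reverse kernel and take expectations. ∎

### Proof of Theorem 2.1

i. We may assume $k\to\infty$, because we can produce $\max\{k,\lfloor\sqrt N\rfloor\}$ observations and discard some. Since $N\le n+1$, we have $k/n\to0$. Take $T$ from (4). Eventually $\rho\le1$, so $T_0=1$.

Put $d_j=|\hat\varphi_j-\varphi_j'|$. The summands of $\hat\varphi_j$ are bounded and have variance at most $2w_j$. Hence $\mathbb Ed_j^2\le2w_j/m$ and $\mathbb Ed_j^4\le Cw_j/m^2$. We claim that
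$$\mathbb E|1-T_j\varphi_j'|^2\le C\gamma_j/N,\qquad j\ge1. \tag{8}$$
We always have $|T_j|\le\rho^{-1/2}$ and $|1-T_j\varphi_j'|\le1+\sqrt{20m}\,d_j$. This proves (8) when $\gamma_j\ge N/40$.

If $\gamma_j<N/40$, then (3) gives
$$n|\varphi_j|^2\ge N/2,\qquad m|\varphi_j|^2\ge w_j\max\{36,\ N/(2\gamma_j)\}.$$
Lemma 5.1(a) yields $|\varphi_j'|\ge|\varphi_j|/2$. Since $w_j\ge1-|\varphi_j|^2$, we also have $m|\varphi_j|^2\ge36/37$. It follows that $|\varphi_j'|^2\ge4\rho$ once $N/k$ is large. On the event $d_j\le|\varphi_j'|/2$ we therefore have $T_j=1/\hat\varphi_j$ and $|1-T_j\varphi_j'|\le2d_j/|\varphi_j'|$. The indicator of the complementary event is at most $4d_j^2/|\varphi_j'|^2$. Thus
$$\mathbb E|1-T_j\varphi_j'|^2\le\frac{C\,\mathbb E(d_j^2+md_j^4)}{|\varphi_j|^2}\le\frac{Cw_j}{m|\varphi_j|^2}\le\frac{C\gamma_j}N ,$$
which proves (8).

For $p=f*\nu$, (8) gives $\mathbb E\|Tp-f\|^2\le CB^2/N=o(1/k)$. Take $n_0=\lfloor n/2\rfloor$, $p_0=[\tilde p_{n_0}]$ and $f_0=[T\tilde p_k]$. We have $\|T\|^2\le Cn_0/k$, so Lemma 5.2(a) gives (7). Finally $\|G\|^2\le A/(a\rho)\le n_1/k$, and Lemma 5.2(b) applies.

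ii. Fix $0<t\le1/2$. We construct two parameter pairs whose data laws are within $t$ in total variation and whose target densities satisfy $\|f-f'\|^2\ge ct^2/N$. Then $\mathrm{TV}(f^{\otimes k},f'^{\otimes k})\to1$. Since kernels do not increase total variation, $2\delta(k)\ge1-t-o(1)$, and we let $t\to0$.

Let $j$ attain the minimum in (3), and put $c_0=\min\{B,1-a\}/2$. The function $1+2\,\mathrm{Re}(\theta_je^{-2\pi ijx})$ belongs to $\mathcal F$ if $|\theta_j|\le c_0\gamma_j^{-1/2}$. Both densities will have this form.

If $N=\gamma_j+n|\varphi_j|^2$, take $\theta_j=0$ and $\theta_j'=c_0t/\sqrt N$, with error law $\mu$ in both cases. Then $nH^2(f*\mu,f'*\mu)\le2c_0^2t^2\le t^2$.

Otherwise $N=\gamma_j(1+m|\varphi_j|^2/w_j)$. If $v_j<1/2$, then
$$N\ge m/(2v)\ge\tfrac12(1+m|\varphi_1|^2/v),$$
so we may replace $j$ by 1 at the cost of a factor 2. We can therefore take $\nu$ from Lemma 5.1(b). As in Neumann (1997) and Johannes and Schwarz (2013), we let the signal compensate for the change of error law:
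$$\theta_j=\frac{c_0\gamma_j^{-1/2}\varphi_j'}{\max\{|\varphi_j|,|\varphi_j'|\}},\qquad\theta_j'=\frac{c_0\gamma_j^{-1/2}\varphi_j}{\max\{|\varphi_j|,|\varphi_j'|\}} .$$
Then $f*\mu=f'*\nu$ and $\mathrm{TV}(\mu^{\otimes m},\nu^{\otimes m})\le t$. By both parts of Lemma 5.1,
$$\|f-f'\|^2\ge\frac{ct^2w_j/m}{\gamma_j(|\varphi_j|^2+w_j/m)}\ge\frac{ct^2}{2N}.\qquad∎$$

### A centring lemma

Condition (5) involves only the moduli $|\varphi_j|$. The next lemma shows that one shift, chosen from the noise sample, controls the phases as well.

**Lemma 5.3.** *Let $K\ge1$ be an integer and $\tau>0$. Suppose that*
$$nv(\nu)/m\le\tau^2,\qquad v_j(\nu)\le\tau\max\{j,K\}^s/\sqrt n\quad(j\ge1). \tag{9}$$
*Define $\hat c$ and $\hat\chi_j$ as in Algorithm 1, with $K$ in place of $J$. Put $\chi_j=\varphi_j'e^{-2\pi ij\hat c}$ and $h=\tau K^s/\sqrt n$. Then $\max_{|j|\le K}|1-\hat\chi_j|=O_P(h)$, and*
$$\sum_j|\theta_j|^2|\hat\chi_j-\chi_j|^2+\sum_{|j|>K}|\theta_j|^2|1-\chi_j|^2=O_P(\tau^2/n). \tag{10}$$

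*Proof.* We first show that every law satisfies
$$\min_u\max_{1\le j\le K}|1-\varphi_je^{-2\pi iju}|\le C\bar v,\qquad \bar v=K^{-1}\sum_{j=1}^Kv_j . \tag{11}$$
Represent points of the circle in $[-1/2,1/2)$. We have
$$K^{-1}\sum_{j=1}^K(1-\cos2\pi jx)\ge c\min\{1,K^2x^2\}.$$
For $|x|\le1/(2K)$ this follows from $1-\cos2\pi y\ge8y^2$ on $|y|\le1/2$. For larger $|x|$ it holds because the Dirichlet kernel is at most $1/(2|x|)\le K$.

Hence $\mathbb E\min\{1,K^2(U-U')^2\}\le C\bar v$, and there is $u_0$ such that $Y=U-u_0$ satisfies $\mathbb E\min\{1,K^2Y^2\}\le C\bar v$. Put $Y_0=Y\mathbf 1\{|Y|\le1/K\}$ and $u=u_0+\mathbb EY_0$. For $j\le K$, Taylor's formula gives
$$|1-\varphi_je^{-2\pi iju}|\le2\,\mathbb P(|Y|>1/K)+2\pi^2K^2\mathbb EY_0^2\le C\bar v .$$
This proves (11).

Apply (11) to the empirical noise law. Since $\mathbb E(1-|\hat\varphi_j|^2)\le v_j(\nu)\le h$ for $j\le K$, the first assertion follows. Next, $\mathbb E|\hat\chi_j-\chi_j|^2=v_j(\nu)/m\le j^2\tau^2/n$. This bounds the first sum in (10). It also shows that the average $\bar e$ of $e_j=|1-\chi_j|$ over $1\le j\le K$ is $O_P(h)$.

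Let $E_i=\max_{|j|\le2^iK}e_j$. By (6), $e_j\le e_l+e_{j-l}+h$ for $1\le j,l\le K$. Averaging over $l$ gives $E_0\le3\bar e+h=O_P(h)$. Again by (6), $E_{i+1}\le2E_i+2^{is}h$. Since $s>1$, it follows that $E_i\le C2^{is}(E_0+h)$. Thus $\sup_{j>K}e_j/j^s=O_P(\tau/\sqrt n)$, which bounds the second sum. ∎

To verify (9), put $\tau_0=\Lambda(z)+\sqrt{nv/m}+1/n$ for a given $z\ge0$. For $j\ge J$ we have $v_j\le z+\Lambda(z)j^s/\sqrt n$. For $j<J$, (6) gives $v_j\le2v_J+2v_{J+j}$. Lemma 5.1(a) gives $v_j(\nu)\le v_j+6j\sqrt{v/m}$. Therefore every $\nu\in\mathcal P(\mu)$ satisfies
$$v_j(\nu)\le4z+C\tau_0\max\{j,J\}^s/\sqrt n,\qquad j\ge1. \tag{12}$$

### Proof of Theorem 3.1

By (12) with $z=0$, Lemma 5.3 applies with $K=J$ and $\tau=C\tau_0\to0$. Hence
$$\hat E:=\max_{|j|\le J}|1-\hat\chi_j|=o_P(J^{-1/2}),$$
and the sums in (10) are $o_P(1/n)$. In particular, the algorithm stops at step 1 with vanishing probability. Given the noise sample, the centred observations have a density $p\in\mathcal F$ with coefficients $\theta_j\chi_j$.

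The estimates in step 2 have conditional variance at most $C/n$ and conditional bias at most $2|\theta_j||\hat\chi_j-\chi_j|$. Thus
$$\sum_{|j|\le J}|\hat\theta_j-\theta_j|^2=O_P(J/n). \tag{13}$$
Since $J^2/n\to0$, we get $\sum_{|j|\le J}|\hat\theta_j|=O_P(1)$, and so $\eta=O_P(\hat E)$. For $|j|\le J$, the $j$th coefficient of $\hat b-(f-p)$ is
$$(\hat\theta_j-\theta_j)(1-\hat\chi_j)-\theta_j(\hat\chi_j-\chi_j).$$
By (10) and (13), $\|\hat b-(f-p)\|=o_P(n^{-1/2})$. Similarly $\|\hat p-p\|=O_P(\sqrt{J/n})$, because $J^{-2s}\le J/n$ and the projection does not increase the distance to $p$.

Given the first half and the noise sample, and outside an event of vanishing probability, the treated observations are independent with density
$$f_1=(1-\eta)p+\eta\hat p+\hat b=f+\eta(\hat p-p)+\{\hat b-(f-p)\}.$$
Hence $nH^2(f_1,f)\to0$ in probability. Up to $o(1)$ in total variation, the treated second half is thus an error-free sample, independent of the first half and the noise sample.

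Replace it by such a sample. Then (13) holds for the estimates in step 4. The same argument, now conditional on the second half and the noise sample, completes the proof. ∎

### Proof of Theorem 2.2

Part (i) follows from Theorem 3.1 and the necessity statement in (ii) with $\varepsilon=0$. It remains to prove (ii). We pass to subsequences freely.

*Sufficiency.* If $z\sqrt J\to0$, then $\Lambda(0)\le\Lambda(z)+z\sqrt J\to0$, and Theorem 3.1 applies. So assume $z\ge cJ^{-1/2}$, and put $K=\lceil(z\sqrt n/\tau_0)^{1/s}\rceil$. Eventually $K\ge J$. By (12), Lemma 5.3 applies with $\tau=C\tau_0\to0$ and $h=O(z)=o(\varepsilon)$.

Subtract $\hat c$ from the data, and let $p$ be their conditional density. Put $T_j=1/\hat\chi_j$ if $|j|\le K$ and $|\hat\chi_j|\ge1/2$, and $T_j=1$ otherwise. Lemma 5.3 gives
$$\|T-I\|=o_P(\varepsilon),\qquad n\|Tp-f\|^2=o_P(1).$$

Take $n_0=\lfloor\varepsilon n/2\rfloor$, $p_0=[\tilde p_{n_0}]$ and $f_0=[T\tilde p_{n_0}]$. Since $n_0\ge cn^{(4s+1)/(4s+2)}$, we have
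$$n\,n_0^{-q}\le Cn^{(2-2s)/(2s+1)}\to0.$$
Lemma 5.2(a) then gives (7). The sum of the absolute Fourier coefficients of $\tilde p_{n_0}$ is $O_P(1+\ell/\sqrt{n_0})=O_P(1)$, so $\|f_0-p_0\|_\infty=o_P(\varepsilon)$. Consequently
$$\|G\|\le\|(p_0/f_0)^{1/2}\|_\infty+C\|T-I\|=1+o_P(\varepsilon),$$
while $n_1/k\ge1+\varepsilon/2$. Lemma 5.2(b) shows that $\delta(k)\to0$.

*Necessity of $\Lambda(8\varepsilon)\to0$.* The argument is a version of the voting test of Axelrod et al. (2024). If the condition fails, then along a subsequence there is $j\ge J$ with $v_j\ge8\varepsilon$ and $nj^{-2s}v_j^2\ge c$. Put $D=\lceil nj^{-2s}\rceil$. Then
$$D\le J\le j,\qquad D\le Cnj^{-2s},\qquad Dv_j^2\ge c.$$

By (6), for each $1\le l\le j$ one of $v_l$ and $v_{l+j}$ is at least $v_j/4$. We can therefore choose a set $\mathcal S\subset\{1,\dots,2j\}$ of $D$ frequencies such that
$$\frac{n|\varphi_l|^2}{k}\le\frac{1-v_j/4}{1-v_j/8}\le1-\frac{v_j}8,\qquad l\in\mathcal S .$$
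Fix the error law at $\mu$, so that the noise sample carries no information. For $\omega\in\{-1,1\}^{\mathcal S}$ put
$$f_\omega(x)=1+b_0k^{-1/2}\sum_{l\in\mathcal S}\omega_l\sqrt2\cos2\pi lx .$$
For a small fixed $b_0>0$ and large $n$, all these densities belong to $\mathcal F$.

If $g$ is $f_\omega$ or $f_\omega*\mu$, then
$$n\|2\sqrt g-1-g\|^2\le Cn\|g-1\|_\infty^2\|g-1\|^2\le CD^3/n\to0,$$
because $D\le J$ and $s>1$. By Nussbaum's theorem and sufficiency, the error-free and the contaminated samples are asymptotically equivalent, respectively, to
$$(b_0\omega_l+\xi_l)_{l\in\mathcal S}\qquad\text{and}\qquad\big(b_0\sqrt{n/k}\,|\varphi_l|\,\omega_l+\xi_l\big)_{l\in\mathcal S},$$
where the $\xi_l$ are independent standard normal variables.

Give $\omega$ the uniform prior, and count the wrongly guessed signs. In the first experiment, guessing the observed signs gives a binomial count with parameters $D$ and $\pi_0=\Phi(-b_0)$, where $\Phi$ is the standard normal distribution function.

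In the second experiment the signs are independent given the data, and guessing the observed sign minimizes each conditional error probability. So the count of any rule is stochastically at least binomial with parameters $D$ and
$$\pi_1=\Phi\big(-b_0\sqrt{1-v_j/8}\big)\ge\pi_0+c/\sqrt D .$$
The two binomial distribution functions differ by at least a positive constant. If $D\to\infty$, this holds at $D\pi_0$ by the central limit theorem. If $D$ is bounded, it holds at 0. But $\delta(k)\to0$ would allow the second experiment to reproduce the count of the first up to $o(1)$, a contradiction.

*Necessity of $nv/m\to0$.* Assume $\delta(k)\to0$. The previous step gives $v_J,v_{J+1}\to0$, so $v\to0$ by (6). Since $N\le m/v$, Theorem 2.1(ii) shows that $nv/m$ is bounded. Suppose that it stays away from zero along a subsequence.

Take $\nu$ from Lemma 5.1(b), with $j=1$ and a small fixed $t$, and put $\lambda=\sqrt n\,|\varphi_1'-\varphi_1|$. By Lemma 5.1, $ct\le\lambda\le Ct<1$, where $c,C$ do not depend on $t$. Let $f,f'$ be the densities with the single frequency 1 and coefficients
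$$\theta_1=c_0/2,\qquad\theta_1'=\theta_1+\frac{\theta_1(\varphi_1-\varphi_1')}{\lambda\varphi_1'} .$$
Since $|\varphi_1'|\to1$, both belong to $\mathcal F$ for large $n$, and $u=nH^2(f,f')$ lies between two positive constants that do not depend on $t$.

By construction, $f*\mu=\{(1-\lambda)f+\lambda f'\}*\nu$. Data processing and the convexity of $H^2$ give
$$H^2(f*\mu,f'*\nu)\le(1-\lambda)u/n .$$
The affinity $1-H^2/2$ is multiplicative over products and does not decrease under a Markov kernel. It changes by at most $2\sqrt{2\delta}$ when both laws move by at most $\delta$ in total variation. Comparing the pairs $(f,\mu)$ and $(f',\nu)$, and using $k/n\to1$, we get
$$\begin{aligned}2\sqrt{2\delta(k)}&\ge\Big(1-\frac{(1-\lambda)u}{2n}\Big)^n\Big(1-\frac{t^2}2\Big)-\Big(1-\frac u{2n}\Big)^k\\&=e^{-u/2}\Big\{e^{\lambda u/2}\Big(1-\frac{t^2}2\Big)-1\Big\}+o(1).\end{aligned}$$
Since $\lambda u\ge ct$, the right side stays away from zero when $t$ is small. This contradicts $\delta(k)\to0$. ∎
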